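\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Minimum Joule Heat for Open-Loop Programming\\ of Linear-Window Memristors of Unknown Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study asks how much energy it takes to program a memristor when its speed is unknown and its state is never read. We consider first-order devices with linear window functions and a linear memductance, whose SET and RESET rates share an unknown factor $k\in[k_-,k_+]$. As the tolerance $\eps$ on an intermediate target state tends to zero, the minimum worst-case Joule heat is $(C+o(1))\ln(1/\eps)$. We find $C$ explicitly, for both known and unknown initial states, in terms of the complete elliptic integral $K=K(k_-/k_+)$. From a known initial state, the optimum dissipates asymptotically at most a fraction $1/K<2/\pi$ of the heat of the optimized periodic (attractor) pulse train. We also find, to leading order, the shortest programming time and the smallest number of pulses. Every protocol that attains this number is asymptotically a chirped square wave with an explicit frequency law. Under a convexity or an ordering condition on the kinetics, the heat formula extends to weighted sums of heat and time. If the SET and RESET rates are uncertain independently of each other, arbitrarily accurate open-loop programming is impossible.
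\end{abstract}

\begin{IEEEkeywords}
Memristors, Joule Losses, Optimal Control, Composite Pulses, Ensemble Control, Zolotarev Numbers
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Resistance switching memories~\cite{ielmini} can store analog values, which makes them attractive for in-memory and neuromorphic computing. Writing these values dissipates energy, and optimal control has recently been used to reduce the loss~\cite{slipko24,source}. For a first-order voltage-controlled device~\cite{chua},
\begin{equation}
I=G(x)V,\qquad \dot x=f(x,V),\label{eq:dae}
\end{equation}
Slipko, Ascoli, Corinto and Pershin~\cite{source} derived the least dissipative stimulus of fixed polarity that takes the state $x$ from one given value to another. They worked out the VTEAM model~\cite{vteam} with linear windows and the dynamic balance model~\cite{miranda}.

Their stimulus depends on the rate constant of the device. If the device is faster or slower than assumed, it misses the target. The usual remedy is to alternate write and read operations~\cite{alibart}. A remedy that needs no reading is to apply a periodic train of narrow pulses of alternating polarity, which pulls the state toward a dynamical attractor~\cite{attractors}. The position of the attractor does not change when both switching rates are multiplied by the same factor. The Joule losses of such trains were minimized in~\cite{followup}, which is the closest earlier work.

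The two models in~\cite{source} have a property that was not used there: their state equations are affine in $x$. The error caused by one pulse can therefore be cancelled by a later pulse of the opposite polarity. For example, let $k$ be the ratio of the true speed to the nominal speed, and suppose that $x$ is to go from $0$ to $1/4$. A single SET pulse gives $1-(3/4)^k$. A longer SET pulse followed by a RESET pulse can give
\[
(1-2^{-k})\,2^{-k}=\tfrac14-\bigl(2^{-k}-\tfrac12\bigr)^2 .
\]
For $0.9\le k\le1.1$, the worst error drops from about $0.022$ to about $0.0013$. This raises the question of the present paper. \emph{Among all waveforms, what is the least Joule heat that brings every device with $k\in[k_-,k_+]$ to within $\eps$ of the target?}

We answer it to leading order as $\eps\to0$, for linear windows, a linear memductance, and a speed factor common to SET and RESET. Each additional digit of accuracy costs a fixed amount of heat, which we compute. From a known initial state, this amount is smaller than that of the optimized periodic train by a factor greater than $\pi/2$, however wide the interval $[k_-,k_+]$ is. We also obtain the shortest programming time, the smallest number of pulses, and the asymptotic pulse widths of every protocol that attains this number.

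Error cancellation by composite pulses comes from magnetic resonance~\cite{levitt}. Steering a continuum of linear systems with one input is the subject of ensemble control, where conditions for approximate controllability are known~\cite{liqi,schonlein}. Time-optimal bang-bang control of finitely many relaxation modes appears in~\cite{patron}, and the switching density of a fixed finite-dimensional system is studied in~\cite{dalin}. We are not aware of earlier sharp cost asymptotics for a continuum of relaxation rates under a bounded input. Our tools are classical: Zolotarev's rational functions~\cite{akhiezer,wachspress,bt}, the Markov moment problem~\cite{krein}, inequalities for exponential sums~\cite{be,erdelyi}, and inequalities of Bohr--Favard type for functions with a spectral gap~\cite{hormander,korneichuk}.

The rest of the paper is arranged as follows. Sec.~\ref{sec:methods} formulates the problem and collects the tools. Sec.~\ref{sec:results} states and proves the results. Sec.~\ref{sec:discussion} describes the resulting protocols and compares them with periodic trains, and Sec.~\ref{sec:conclusions} concludes. The Appendix treats SET and RESET rates that do not share a common factor.

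\section{Methods}\label{sec:methods}

\subsection{Device Model and Programming Task}

We normalize the state so that $x=0$ is the off state and $x=1$ is the on state. The devices under study obey
\begin{equation}
\dot x=k\bigl[r_1(V)(1-x)-r_0(V)\,x\bigr],\qquad G(x)=G_{min}+\Delta G\,x,\label{eq:model}
\end{equation}
with $G_{min}>0$ and $\Delta G=G_{max}-G_{min}>0$. The voltage is either zero or lies in one of two compact intervals, $\cV_1$ for SET and $\cV_0$ for RESET, located on opposite sides of zero. The known function $r_j$ is continuous and positive on $\cV_j$, and vanishes at all other admissible voltages. The speed factor $k$ is constant in time. All that is known about it is
\[
k\in\cI=[k_-,k_+],\qquad 0<k_-<k_+<\infty .
\]

Both models of~\cite{source} have this form. For the VTEAM model with linear windows, $x=(w_{off}-w)/(w_{off}-w_{on})$ and
\[
r_1(V)=\frac{|k_{on}|\,(V/v_{on}-1)^{\alpha_{on}}}{w_{off}-w_{on}},\qquad
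r_0(V)=\frac{k_{off}\,(V/v_{off}-1)^{\alpha_{off}}}{w_{off}-w_{on}} .
\]
For the dynamic balance model, in the non-volatile approximation adopted in~\cite{source}, $r_1=1/\tau_S$ and $r_0=1/\tau_R$.

A \emph{protocol} is a measurable admissible waveform $V(t)$, $0\le t\le T$, with finitely many changes of polarity. It is the same for all devices, and $T$ is free. A \emph{pulse} is a maximal stretch of one polarity, ignoring times at which $V=0$. The amplitude may vary within a pulse.

The target $p$ satisfies $0<p<1$. The initial state $x_i$ belongs to a set $X_0\subset[0,1]$. We call the initial state \emph{known} if $X_0$ is a single point different from $p$, and \emph{unknown} if $X_0$ is a closed interval of positive length. A protocol is \emph{$\eps$-accurate} if $|x(T)-p|\le\eps$ for all $k\in\cI$ and $x_i\in X_0$. For a weight $\lambda\ge0$, its cost is
\begin{equation}
J_\lambda=\max_{k\in\cI,\;x_i\in X_0}Q+\lambda T,\qquad Q=\int_0^TG(x)V^2\,\dd t .\label{eq:cost}
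\end{equation}
Thus $J_0$ is the worst-case Joule heat. Throughout, we put
\[
L=\ln(1/\eps),
\]
and asymptotic statements refer to $\eps\to0$ with all other data fixed.

\subsection{Change of Variable from Time to Action}

In~\cite{source} the integration variable is changed from time to state. That requires a monotonic trajectory, so we use instead the \emph{remaining action}
\[
s=\int_t^T\bigl[r_0(V)+r_1(V)\bigr]\dd t' .
\]
It decreases from a total $\Lambda$ to $0$, and it does not depend on $k$. Let $u(s)=1$ during SET pulses and $u(s)=0$ during RESET pulses. Extend $u$ by the constant $x_i$ for $s>\Lambda$ and by $p$ for $s<0$. With a prime denoting $\dd/\dd s$, the state of device $k$ is, for $s\ge0$,
\begin{equation}
x_k(s)=M_ku(s):=\int_0^\infty ke^{-k\theta}u(s+\theta)\,\dd\theta,\qquad x_k'=k(x_k-u).\label{eq:state}
\end{equation}
In particular, the final error is a Laplace transform:
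\begin{equation}
x_k(0)-p=k\,\hat g(k),\qquad g=u-p,\qquad \hat g(k)=\int_0^\infty e^{-ks}g(s)\,\dd s .\label{eq:laplace}
\end{equation}
Changing the initial state by $\delta$ changes $x_k(s)$ by $\delta e^{-k(\Lambda-s)}$.

The least cost of one unit of action of polarity $j$ at the state $x$ is
\begin{equation}
\ell_j(x)=\min_{V\in\cV_j}\frac{G(x)V^2+\lambda}{r_j(V)} .\label{eq:ell}
\end{equation}
This is the pointwise minimization solved in~\cite{source}, with $\lambda$ in the role of the multiplier $\lambda_1$ used there. Let $\hat V_j(x)$ be the minimizer of least modulus, and put $\psi_j=\hat V_j^2/r_j(\hat V_j)$. The function $\ell_j$ is Lipschitz and concave, with supergradient $\Delta G\,\psi_j$. Hence $\psi_j$ is nonincreasing. The cost of holding the state at $x$, per unit action, is
\begin{equation}
W(x)=x\,\ell_1(x)+(1-x)\,\ell_0(x)>0 .\label{eq:W}
\end{equation}
We distinguish two cases.

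{\bf Case A:} $W$ is convex.

{\bf Case B:} $\psi_1\le\psi_0$ on $[0,1]$. In this case the functions
\begin{equation}
\Theta=\frac{\ell_1-\ell_0}{\Delta G},\qquad \Phi(x)=x\psi_1(x)+(1-x)\psi_0(x)\label{eq:ThetaPhi}
\end{equation}
are nonincreasing. Since $\dd W/\dd x=\Delta G(\Theta+\Phi)$ almost everywhere, $W$ is concave.

For the Joule heat alone, \emph{one of the two cases always holds}. Indeed, for $\lambda=0$ the function $\psi_j$ is the constant $q_j=\min_{\cV_j}V^2/r_j(V)$, and
\begin{equation}
W(x)=G(x)\bigl[q_1x+q_0(1-x)\bigr].\label{eq:W0}
\end{equation}
So Case A holds if $q_1\ge q_0$, and Case B holds if $q_1\le q_0$. For $\lambda>0$, one of the cases again holds whenever the $\hat V_j$ do not depend on $x$, as in the VTEAM model with $\alpha_{on},\alpha_{off}\ge2$. Case B also holds for every $\lambda$ if $\cV_1=-\cV_0$ and $r_1(-V)=c\,r_0(V)$ with $c\ge1$.

\subsection{Zolotarev Nodes and Exponential Sums}

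Let $\kappa=k_-/k_+$ and $\kappa'=\sqrt{1-\kappa^2}$. Write $K=K(\kappa)$ and $K'=K(\kappa')$, where
\[
K(\kappa)=\int_0^1\frac{\dd t}{\sqrt{(1-t^2)(1-\kappa^2t^2)}}>\frac\pi2 .
\]
Define
\begin{equation}
\gamma=\frac{\pi K}{K'},\qquad
\tau(y)=\frac{k_+}{K\sqrt{(k_-^2+y^2)(k_+^2+y^2)}},\qquad
\sigma_0=\tau(0)=\frac1{k_-K}.\label{eq:tau}
\end{equation}
For $0<\sigma<\sigma_0$, let $y(\sigma)$ be the positive solution of $\tau(y)=\sigma$. It decreases from $\infty$ to $0$, and
\begin{equation}
\int_0^{\sigma_0}y(\sigma)\,\dd\sigma=\int_0^\infty\tau(y)\,\dd y=\frac{K'}{K}=\frac\pi\gamma .\label{eq:area}
\end{equation}

The Zolotarev nodes of order $n$ and the associated rational function are
\begin{equation}
z_j=k_+\,\mathrm{dn}\Bigl(\frac{(2j-1)K'}{2n},\kappa'\Bigr),\quad 1\le j\le n,\qquad
B_n(k)=\prod_{j=1}^n\frac{z_j-k}{z_j+k},\label{eq:nodes}
\end{equation}
where $\mathrm{dn}$ is the Jacobi function of modulus $\kappa'$. The function $B_n$ solves Zolotarev's third problem for the intervals $\pm\cI$~\cite{akhiezer,wachspress}. The bound on its extremal value in~\cite[Cor.~3.2]{bt} reads
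\begin{equation}
\max_{k\in\cI}|B_n(k)|\le2e^{-n\gamma}.\label{eq:zol}
\end{equation}
On the imaginary axis $|B_n|=1$, and the phase of $B_n(iy)$ has derivative $-\tau_n(y)$, where $\tau_n(y)=\sum_j2z_j/(z_j^2+y^2)$.

\begin{Lemma}\label{lem:nodes}
Uniformly in $y$, $\tau_n(y)=n\gamma\,\tau(y)+O(1)$, and each derivative of $\tau_n$ is $O(n)$. Moreover, for every $j$,
\begin{equation}
\prod_{i\ne j}\Bigl|\frac{z_j-z_i}{z_j+z_i}\Bigr|\ge e^{-n\gamma}.\label{eq:sep}
\end{equation}
\end{Lemma}

\begin{IEEEproof}
The nodes are the midpoint quantiles of the probability measure
\[
\dd\mu(z)=\frac{k_+\,\dd z}{K'\sqrt{(z^2-k_-^2)(k_+^2-z^2)}}
\]
on $\cI$. Taking $z^2$ as the integration variable gives, for $k\notin\pm\cI$,
\begin{equation}
\int\frac{2z\,\dd\mu(z)}{z^2-k^2}=\frac{\pi k_+}{K'\sqrt{(k_-^2-k^2)(k_+^2-k^2)}} .\label{eq:cauchy}
\end{equation}
At $k=iy$ the right side is $\gamma\tau(y)$. The quantity $\tau_n(y)/n$ is a midpoint sum for the left side, whose integrand has uniformly bounded variation. This proves the first claim. The derivatives are bounded term by term.

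The right side of \eqref{eq:cauchy} integrates to $\gamma$ over $0<k<k_-$, and its boundary values on $\cI$ are imaginary. Integrating in $k$ and taking real parts, we obtain
\[
\int\ln\Bigl|\frac{z+k}{z-k}\Bigr|\,\dd\mu(z)=\gamma,\qquad k\in\cI .
\]
Take $k=z_j$. The integrand is positive and increases as $z$ approaches $z_j$ from either side. Its value at $z_i$ is therefore at most $n$ times its integral over the gap between $z_i$ and the next node toward $z_j$. Summing over $i\ne j$ gives \eqref{eq:sep}.
\end{IEEEproof}

Let $E_n\subset L^2(0,\infty)$ be the real span of $e^{-z_1s},\dots,e^{-z_ns}$. We use three standard facts.
\begin{itemize}
\item[(E1)] The distance from $e^{-z_js}$ to the span of the other exponentials is $(2z_j)^{-1/2}$ times the product in \eqref{eq:sep}~\cite{be}.
\item[(E2)] For $f\in E_n$, $\|f\|_\infty\le(2nk_+)^{1/2}\|f\|_2$. This follows from the inequality $|f(0)|^2\le2\sum_jz_j\,\|f\|_2^2$~\cite{be,erdelyi}, applied to the translates of $f$.
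\item[(E3)] If $f\in L^2(0,\infty)$ is orthogonal to $E_n$, then $\hat f=B_n\hat h$ for some $h\in L^2(0,\infty)$ with $\|h\|_2=\|f\|_2$. This is the Paley--Wiener theorem together with division by a finite Blaschke product.
\end{itemize}

\section{Analysis and Results}\label{sec:results}

\subsection{Minimum Heat, Time and Number of Pulses}

Let $v_y$ be the square wave of period $2\pi/y$ that equals $1$ on a fraction $p$ of each period and $0$ on the rest. Let $\xi_y=M_{k_-}v_y$ be the periodic response of the slowest device, and let $\langle\cdot\rangle$ denote the average over a period. Put
\begin{equation}
\overline W(y)=\begin{cases}W(p)&\text{in Case A},\\ \langle W(\xi_y)\rangle&\text{in Case B},\end{cases}
\qquad C_\lambda=\int_0^{\sigma_0}\overline W(y(\sigma))\,\dd\sigma .\label{eq:C}
\end{equation}
If both cases hold, $W$ is affine and the two definitions agree, since $\langle\xi_y\rangle=p$.

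\begin{Theorem}[Minimum cost]\label{thm:cost}
Consider the model \eqref{eq:model}. Let $\lambda\ge0$ and assume Case A or Case B, which is no restriction for $\lambda=0$. The infimum of $J_\lambda$ over all $\eps$-accurate protocols is
\begin{align}
&\bigl[C_\lambda+o(1)\bigr]L&&\text{if the initial state is known},\label{eq:known}\\
&\Bigl[C_\lambda+\Bigl(1-\frac1K\Bigr)\frac{\min_{[0,1]}W}{k_-}+o(1)\Bigr]L&&\text{if it is unknown}.\label{eq:unknown}
\end{align}
\end{Theorem}

For $\lambda=0$, the function $W$ is the quadratic \eqref{eq:W0}. Its minimum is $\min\{G_{min}q_0,G_{max}q_1\}$, and
\begin{equation}
C_0=\frac{W(p)}{k_-K}-\Delta G\,\max\{q_0-q_1,0\}\int_0^{\sigma_0}\mathrm{Var}\,\xi_{y(\sigma)}\,\dd\sigma .\label{eq:C0}
\end{equation}
Integration over the two exponential arcs of $\xi_y$ gives
\[
\mathrm{Var}\,\xi_y=p(1-p)-\frac{(1-e^{-pb})(1-e^{-(1-p)b})}{b\,(1-e^{-b})},\qquad b=\frac{2\pi k_-}{y}.
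\]

\begin{Theorem}[Pulses, chirp and time]\label{thm:pulses}
For the model \eqref{eq:model}, with a known or an unknown initial state, the following statements hold.
\begin{enumerate}
\item The smallest number of pulses in an $\eps$-accurate protocol is $(1+o(1))L/\gamma$.
\item Consider any family of $\eps$-accurate protocols with $(1+o(1))L/\gamma$ pulses. Fix $0<\sigma_1<\sigma_2<\sigma_0$ and $\delta>0$. Among the pulses that end at $s=\sigma L$ with $\sigma\in[\sigma_1,\sigma_2]$, all but $o(L)$ have an action within $\delta$ of
\begin{equation}
\frac{2\pi p}{y(\sigma)}\quad\text{(SET)}\qquad\text{or}\qquad\frac{2\pi(1-p)}{y(\sigma)}\quad\text{(RESET)}.\label{eq:chirp}
\end{equation}
\item In Case B, one family of protocols attains both the cost in Theorem~\ref{thm:cost} and the number of pulses in 1).
\item Let $T_j=1/\max_{\cV_j}r_j$. From a known initial state, the shortest programming time is
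\[
\Bigl[\frac{pT_1+(1-p)T_0}{k_-K}+o(1)\Bigr]L .
\]
From an unknown one, $(1-1/K)\min\{T_0,T_1\}/k_-$ is added inside the bracket.
\end{enumerate}
\end{Theorem}

The proofs rest on one observation. Accuracy on $\cI$ forbids $u-p$ to contain frequencies below $y(\sigma)$ when the remaining action is $\sigma L$. Under this restriction, the square wave of the lowest permitted frequency has the longest pulses and the largest ripple.

\subsection{Reduction to the Slowest Device}

\begin{Lemma}\label{lem:reduce}
Let $u:[0,\Lambda]\to\{0,1\}$ be a polarity schedule, extended for $s>\Lambda$ by any constant in $[0,1]$. Put $x_k=M_ku$ and $x=x_{k_-}$. Every protocol with this schedule satisfies
\begin{equation}
J_\lambda\ge\int_0^\Lambda W(x)\,\dd s-O(1).\label{eq:lowerW}
\end{equation}
The protocol $V(s)=\hat V_{u(s)}(x(s))$ satisfies
\begin{equation}
J_\lambda\le\int_0^\Lambda W(x)\,\dd s+O\Bigl(1+\max_{k\in\cI}\int_0^\Lambda|x_k-x|\,\dd s\Bigr),\label{eq:upperW}
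\end{equation}
and in Case B the error term is $O(1)$. The implied constants do not depend on $u$ or $\Lambda$.
\end{Lemma}

\begin{IEEEproof}
The effect of the initial state decays exponentially in action, so changing it changes the heat by $O(1)$. We may thus take the extension of $u$ as the initial state. Write $Q_k$ for the heat in device $k$. By \eqref{eq:ell} and the identity $u=x-x'/k_-$,
\[
Q_{k_-}+\lambda T\ge\int_0^\Lambda\bigl[u\ell_1(x)+(1-u)\ell_0(x)\bigr]\dd s
=\int_0^\Lambda W(x)\,\dd s-\frac1{k_-}\int_0^\Lambda(\ell_1-\ell_0)(x)\,x'\,\dd s .
\]
The last integrand is an exact differential, so its integral is $O(1)$. This proves \eqref{eq:lowerW}. For the stated protocol the inequality is an equality, and
\begin{equation}
Q_k-Q_{k_-}=\Delta G\int_0^\Lambda(x_k-x)\,\psi_u(x)\,\dd s .\label{eq:diff}
\end{equation}
This proves \eqref{eq:upperW}.

Now assume Case B, and let $\bar x=M_kx$, so that $\bar x'=k(\bar x-x)$. From $u=x-x'/k_-$ and \eqref{eq:ThetaPhi} we get
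\[
x_k-x=\Bigl(\frac k{k_-}-1\Bigr)(x-\bar x),\qquad \psi_u(x)=\Phi(x)-\frac{(\Theta\circ x)'}{k_-}.
\]
The integral of $x\,(\Theta\circ x)'$ is $O(1)$. Integrating $\bar x\,(\Theta\circ x)'$ by parts, we find
\[
\int_0^\Lambda(x-\bar x)\psi_u(x)\,\dd s=\int_0^\Lambda(x-\bar x)F(x)\,\dd s+O(1),\qquad F=\Phi+\frac k{k_-}\Theta .
\]
Since $F$ is nonincreasing, $(x-\bar x)F(x)\le(x-\bar x)F(\bar x)=-\bar x'F(\bar x)/k$. This is again an exact differential. Hence $Q_k\le Q_{k_-}+O(1)$ for all $k\in\cI$.
\end{IEEEproof}

\subsection{Accuracy Forces a Spectral Gap}

A bounded function $g$ on $\mathbb R$ \emph{has gap $y$} if $\int g\varphi=0$ for every $\varphi\in L^1(\mathbb R)$ whose Fourier transform has compact support in $(-y,y)$.

Consider a family of $\eps$-accurate protocols, with schedules $u_\eps$ extended by a fixed $x_i\in X_0$. A \emph{local limit at $\sigma$} is a weak-$*$ limit in $L^\infty(\mathbb R)$ of $u_\eps(s_\eps+\cdot)$, along a sequence $\eps\to0$ with $s_\eps/L\to\sigma$. Every such sequence has a convergent subsequence. Along it, the translated states \eqref{eq:state} converge pointwise.

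\begin{Lemma}\label{lem:gap}
If $u_\infty$ is a local limit at $\sigma\in(0,\sigma_0)$, then $u_\infty-p$ has gap $y(\sigma)$.
\end{Lemma}

\begin{IEEEproof}
By density it is enough to consider
\[
\varphi(s)=\int a(y)e^{-iys}\,\dd y,\qquad a\in C_c^\infty\bigl(-y(\sigma),y(\sigma)\bigr),
\]
and to show that $\int g(s)\varphi(s-s_\eps)\,\dd s\to0$ for $g=u_\eps-p$.

Let $g_1$ equal $g$ on $[0,L/k_-]$ and vanish elsewhere. Since $\sigma<1/k_-$ and $\varphi$ is integrable, we may replace $g$ by $g_1$. By \eqref{eq:laplace}, $|\hat g_1(k)|\le2\eps/k_-$ on $\cI$.

Take $n=\lfloor(L-2\ln L)/\gamma\rfloor$, and write $g_1=f+g_2$ with $f\in E_n$ and $g_2\perp E_n$. In the basis of $E_n$ dual to the exponentials, the coefficients of $f$ are $\hat g_1(z_j)$. By (E1) and \eqref{eq:sep}, each dual basis vector has norm at most $\sqrt{2k_+}\,e^{n\gamma}$. Therefore
\[
\|f\|_2=O(n\eps e^{n\gamma})=O(1/L),
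\]
and the contribution of $f$ tends to zero.

By (E3), $\hat g_2=B_n\hat h$ with $\|h\|_2\le\|g_1\|_2=O(\sqrt L)$. Consequently,
\[
\int_0^\infty g_2(s)\varphi(s-s_\eps)\,\dd s=\int_0^\infty h(t)R(t)\,\dd t,\qquad
R(t)=\int a(y)B_n(iy)e^{iy(s_\eps-t)}\,\dd y .
\]
The phase of $B_n(iy)e^{iy(s_\eps-t)}$ has derivative $s_\eps-t-\tau_n(y)$. On the support of $a$, $\tau(y)-\sigma$ is bounded below by a positive constant. So by Lemma~\ref{lem:nodes} this derivative is at most $-(t+cL)$ for some $c>0$, while the higher derivatives are $O(L)$. Two integrations by parts give $R(t)=O((t+L)^{-2})$ for $t\ge0$. Hence $\|R\|_{L^2(0,\infty)}=O(L^{-3/2})$, and the contribution of $g_2$ is $O(1/L)$.
\end{IEEEproof}

\subsection{Square Waves Are Extremal}

The next lemma is a one-sided Bohr--Favard inequality adapted to \eqref{eq:state}. The periodization device is taken from H\"ormander's proof of Bohr's inequality~\cite{hormander}. The zero counting and the comparison of excursions follow the methods presented in~\cite{korneichuk}.

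\begin{Lemma}\label{lem:square}
Let $u:\mathbb R\to[0,1]$ be such that $u-p$ has gap $y$. Put $k=k_-$, $x=M_ku$ and $\xi=\xi_y$. Let $A\le2\pi/y$ be the area of one excursion of $\xi$ above $p$, which is also the area of one excursion below $p$. For every bounded interval $D$, the following statements hold.
\begin{itemize}
\item[(a)] $\bigl|\int_D(x-p)\,\dd s\bigr|\le A$.
\item[(b)] If $u=1$ on $D$, then $|D|\le2\pi p/y$. If $u=0$ on $D$, then $|D|\le2\pi(1-p)/y$.
\item[(c)] In Case A and in Case B, $\int_DW(x)\,\dd s\ge|D|\,\overline W(y)-c_W/y$, where $c_W$ depends only on the Lipschitz constant of $W$.
\end{itemize}
\end{Lemma}

\begin{IEEEproof}
\emph{Part (a), periodic $u$.} Suppose first that $u$ has period $P=2\pi m/y$, and that the Fourier coefficients of $u-p$ of index less than $m$ in modulus vanish. Let $Y$ and $\Upsilon$ be the zero-mean primitives of $x-p$ and $\xi-p$. Since $\max\Upsilon-\min\Upsilon=A$, it suffices to prove that $\max Y\le\max\Upsilon$ and $\min Y\ge\min\Upsilon$. The two proofs are the same.

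Suppose that $\max Y>\max\Upsilon$, and put $\theta=\max\Upsilon/\max Y\in(0,1)$. Translate $v_y$ so that both maxima occur at one point $s_0$. Then $H=\Upsilon-\theta Y$ satisfies $H(s_0)=H'(s_0)=0$ and
\[
H'-H''/k=(v_y-p)-\theta(u-p).
\]
The right side is positive where $v_y=1$ and negative where $v_y=0$. So $e^{-ks}H'$ is strictly monotonic on each of the $2m$ arcs on which $v_y$ is constant. Thus $H'$ has at most $2m$ zeros per period.

On the other hand, $H$ is orthogonal to all trigonometric polynomials of degree less than $m$. By the Sturm--Hurwitz theorem, it changes sign at least $2m$ times per period. Rolle's theorem gives $2m$ zeros of $H'$ strictly between consecutive zeros of $H$, and $s_0$ is one more. This is a contradiction.

\emph{Part (a), general $u$.} Let $g=u-p$, $\chi(t)=(\sin\pi t/\pi t)^2$ and $P=2\pi(m+1)/y$. Define
\[
g_m(s)=\sum_{l\in\mathbb Z}\chi(s/P+l)\,g(s+lP).
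\]
Since $\sum_l\chi(t+l)=1$, the $P$-periodic function $p+g_m$ takes values in $[0,1]$, and $|g_m(s)-g(s)|\le1-\chi(s/P)$. The $j$th Fourier coefficient of $g_m$ is
\[
\frac1P\int\chi(s/P)e^{-2\pi ijs/P}g(s)\,\dd s .
\]
It vanishes for $|j|<m$, because the test function then has spectrum in $[-2\pi m/P,2\pi m/P]\subset(-y,y)$. Apply the periodic case at the frequency $2\pi m/P$, and let $m\to\infty$.

\emph{Part (b).} Let $D'$ be a component of $\{x>p\}$, with area $a=\int_{D'}(x-p)\le A$ and height $h=\max_{D'}x$. At both ends of $D'$ the state tends to $p$. At an infinite end this holds because $x-p$ is Lipschitz and integrable there.

Let $\nu$ be the image of Lebesgue measure on $D'$ under $x$. Each level $c\in(p,h)$ is crossed in both directions, and $-k(1-x)\le x'\le kx$. Hence
\[
\dd\nu\ge\rho(c)\,\dd c\quad\text{on }(p,h),\qquad \rho(c)=\frac1{kc}+\frac1{k(1-c)} .
\]
For an excursion of $\xi$, the corresponding measure is exactly $\rho(c)\,\dd c$ on $(p,\max\xi)$. Thus $a\le A$ implies $h\le\max\xi$. The same argument below $p$ gives $x\ge\min\xi$. While $u$ is constant, $x$ solves the same equation as the corresponding arc of $\xi$, and that arc traverses the whole range $[\min\xi,\max\xi]$. This proves (b).

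\emph{Part (c).} If $W$ is convex, use a supporting line at $p$ together with (a). If $W$ is concave, let $w$ be a supergradient at $p$, and put
\[
\Psi(c)=W(p)+w(c-p)-W(c)\ge0 .
\]
Let $P_\pm$ be the lengths of the upper and lower excursions of $\xi$, and let $S_\pm$ be the integrals of $\Psi(\xi)$ over them.

For a component $D'$ as above, compare the probability measures $(c-p)\,\dd\nu/a$ and $(c-p)\rho(c)\,\dd c/A$, the latter on $(p,\max\xi)$. The first dominates the second on $(p,h)$ and has no mass above $h$. It is therefore stochastically smaller. As $\Psi(c)/(c-p)$ is nondecreasing and $1/(c-p)$ is decreasing,
\[
\int_{D'}\Psi(x)\,\dd s\le\frac aA\,S_+,\qquad |D'|\ge\frac aA\,P_+ .
\]
The analogous inequalities hold for the components of $\{x<p\}$.

At most two components meet $D$ without being contained in it. Let $a_\pm$ be the total areas of the upper and lower components contained in $D$, and let $a_*=\min\{a_+,a_-\}$. By (a), $|a_+-a_-|\le3A$. Summing over the components gives
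\[
|D|\ge\frac{a_*}A\,\frac{2\pi}y,\qquad
\int_D\Psi(x)\,\dd s\le\Bigl(\frac{a_*}A+5\Bigr)(S_++S_-)\le|D|\,\langle\Psi(\xi)\rangle+5(S_++S_-).
\]
Finally, $S_\pm\le2A\,\mathrm{Lip}(W)$, and $W(p)-\langle\Psi(\xi)\rangle=\langle W(\xi)\rangle$. Together with (a), this proves (c).
\end{IEEEproof}

\subsection{Lower Bounds and the Chirp Law}\label{sec:lower}

Take any family of $\eps$-accurate protocols. Extend the schedules by some $x_i\in X_0$ with $x_i\ne p$, and put $x=M_{k_-}u$. Fix $0<\sigma_1<\sigma_2<\sigma_0$.

\emph{Total action.} We have $\Lambda\ge(\sigma_0-o(1))L$. Otherwise the constant $x_i$ would be a local limit at some $\sigma<\sigma_0$, contrary to Lemma~\ref{lem:gap}. If the initial state is unknown, the two ends of $X_0$ lead to final states that differ by $|X_0|e^{-k_-\Lambda}\le2\eps$. In that case $\Lambda\ge L/k_--O(1)$.

\emph{Cost.} Assume Case A or Case B, and fix $R>0$. For each $\sigma\in[\sigma_1,\sigma_2]$, passing to local limits and using Lemmas~\ref{lem:gap} and~\ref{lem:square}(c) gives
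\[
\liminf_{\eps\to0}\frac1R\int_{\sigma L}^{\sigma L+R}W(x)\,\dd s\ge\overline W(y(\sigma))-\frac{c_W}{R\,y(\sigma_2)} .
\]
Integrate over $\sigma$ and apply Fatou's lemma. Since $W>0$,
\[
\liminf_{\eps\to0}\frac1L\int_0^{\sigma_2L+R}W(x)\,\dd s\ge\int_{\sigma_1}^{\sigma_2}\overline W(y(\sigma))\,\dd\sigma-O(1/R).
\]
On the rest of $[0,\Lambda]$, use $W\ge\min W$. Now let $R\to\infty$, $\sigma_1\to0$ and $\sigma_2\to\sigma_0$. By \eqref{eq:lowerW}, this proves the lower bounds in Theorem~\ref{thm:cost}.

\emph{Number of pulses.} Every pulse that meets $[\sigma_1L,\sigma_2L]$ at a point $\sigma L$ has action at most its value in \eqref{eq:chirp} plus $o(1)$, uniformly. If not, a local limit would contradict Lemmas~\ref{lem:gap} and~\ref{lem:square}(b). For a pulse $D_l$ contained in this range, define its deficit
\[
\delta_l=2\pi p_l-\int_{D_l}y(s/L)\,\dd s,
\]
where $p_l=p$ for SET and $p_l=1-p$ for RESET. Then $\delta_l\ge-o(1)$ uniformly. Let $N'$ be the number of these pulses. Because the polarities alternate,
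\begin{equation}
\sum_l\delta_l=\pi N'-L\int_{\sigma_1}^{\sigma_2}y(\sigma)\,\dd\sigma+O(1).\label{eq:deficit}
\end{equation}
Hence $(\pi+o(1))N'\ge L\int_{\sigma_1}^{\sigma_2}y\,\dd\sigma-O(1)$. By \eqref{eq:area}, the total number of pulses is at least $(1-o(1))L/\gamma$. This count is a local version of the known fact that a spectral gap forces sign changes~\cite{eremenko}.

\emph{Chirp law.} Suppose now that there are $(1+o(1))L/\gamma$ pulses in total. Then \eqref{eq:deficit} gives
\[
\sum_l|\delta_l|\le L\Bigl(\frac\pi\gamma-\int_{\sigma_1}^{\sigma_2}y\,\dd\sigma\Bigr)+o(L).
\]
Enlarging $[\sigma_1,\sigma_2]$ can only increase the left side, and it makes the bracket arbitrarily small. So $\sum_l|\delta_l|=o(L)$ on every fixed $[\sigma_1,\sigma_2]$. This proves part 2) of Theorem~\ref{thm:pulses}.

We will need the following consequence. For such a family and any Lipschitz function $W$,
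\begin{equation}
\int_0^{\sigma_0L}W(x)\,\dd s=L\int_0^{\sigma_0}\langle W(\xi_{y(\sigma)})\rangle\,\dd\sigma+o(L).\label{eq:average}
\end{equation}
To see this, fix $R\ge1$ and a small $\delta>0$. Call $s\in[\sigma_1L,\sigma_2L]$ good if all pulses that meet $[s,s+2R]$ have $|\delta_l|<\delta$. The other points form a set of measure $o(L)$.

At a good point, $u$ agrees on $[s,s+2R]$ with a translate of $v_{y(s/L)}$, except on a set of measure $O(R^2\delta)+o(1)$. By \eqref{eq:state}, $x$ is then within $O(R^2\delta+e^{-k_-R})+o(1)$ of the corresponding translate of $\xi_{y(s/L)}$ on $[s,s+R]$. The mean of $W(\xi_y)$ over a window of length $R$ is $\langle W(\xi_y)\rangle+O(1/R)$. Average over $s$, and let in turn $\eps\to0$, $\delta\to0$, $R\to\infty$, and $[\sigma_1,\sigma_2]\to[0,\sigma_0]$. This gives \eqref{eq:average}.

\subsection{Optimal Protocols}\label{sec:upper}

The construction makes $n$ chosen devices arrive exactly at the target. Set
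\begin{equation}
n=\Bigl\lceil\frac{L+2\ln L}{\gamma}\Bigr\rceil,\qquad \Lambda_0=\tau_n(0)+\sqrt L=\sigma_0L+O(\sqrt L).\label{eq:design}
\end{equation}

\begin{Lemma}\label{lem:construct}
Let $x_*\in[0,1]$. For small $\eps$ there are two functions $u:[0,\Lambda_0]\to[0,1]$ which, when extended by $x_*$, satisfy
\begin{equation}
\hat g(z_j)=0,\qquad j=1,\dots,n.\label{eq:moments}
\end{equation}
The first, which we call \emph{flat}, has $\sup_{[0,\Lambda_0]}|u-p|=o(1)$. The second takes only the values $0$ and $1$, and has at most $n$ switches. Both satisfy $\max_{k\in\cI}|k\hat g(k)|=O(\eps/L)$.
\end{Lemma}

\begin{IEEEproof}
For $0<\eta\le k_-/2$, put
\[
\beta(\eta)=\prod_j\frac{z_j+\eta}{z_j-\eta}=\exp\bigl(\eta\,\tau_n(0)+O(n\eta^3)\bigr).
\]
Then $|B_n|\le\beta(\eta)$ on the line $\mathrm{Re}\,k=-\eta$, and $|B_n|\ge1/\beta(\eta)$ on the line $\mathrm{Re}\,k=\eta$.

\emph{Flat solution.} We first prove an infinite-finite range inequality, of the kind studied in~\cite{be,erdelyi}, with the constant needed here. For $f\in E_n$, the rational function $\hat f/B_n$ vanishes at infinity and has all its poles in the right half-plane. Its $L^2$ norm on $\mathrm{Re}\,k=-\eta$ is therefore at most its norm on the imaginary axis. By Plancherel's theorem,
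\[
\|e^{\eta s}f\|_2\le\beta(\eta)\|f\|_2 .
\]
Choose $\eta=L^{-1/3}$, so that $\beta(\eta)e^{-\eta\Lambda_0}=O(e^{-L^{1/6}})$. Using the Cauchy--Schwarz inequality for the second bound, we get
\[
\int_{\Lambda_0}^\infty f^2\,\dd s\le\tfrac12\|f\|_2^2,\qquad
\int_{\Lambda_0}^\infty|f|\,\dd s=O\bigl(L^{1/6}e^{-L^{1/6}}\bigr)\|f\|_2 .
\]
By the first bound and the Riesz representation theorem, there is $f_*\in E_n$ such that
\[
\int_0^{\Lambda_0}f_*f\,\dd s=-(x_*-p)\int_{\Lambda_0}^\infty f\,\dd s\qquad\text{for all }f\in E_n .
\]
Taking $f=f_*$ shows that $\|f_*\|_2=O(L^{1/6}e^{-L^{1/6}})$. By (E2), $\|f_*\|_\infty\to0$. So $u=p+f_*$ takes values in $[0,1]$ and satisfies \eqref{eq:moments}.

\emph{Two-valued solution.} This step is Markov's classical argument~\cite{krein}. Among all $u:[0,\Lambda_0]\to[0,1]$ that satisfy \eqref{eq:moments}, choose one that maximizes $\int u$. It exists by weak-$*$ compactness. The vector $(\int u,\int ue^{-z_1s},\dots,\int ue^{-z_ns})$ then lies on the boundary of the convex set of all such vectors. A supporting hyperplane gives a nonzero function $c_0+\sum_jc_je^{-z_js}$ such that $u$ is the indicator of the set where this function is positive. Such a function has at most $n$ real zeros.

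\emph{Error.} We have $|\hat g(k)|\le1/\mathrm{Re}\,k$. By \eqref{eq:moments}, $\hat g/B_n$ is analytic and bounded on $\mathrm{Re}\,k\ge1/L$. On the boundary line its modulus is at most $L\beta(1/L)=O(L)$. The maximum principle and \eqref{eq:zol} give $|\hat g(k)|=O(Le^{-n\gamma})=O(\eps/L)$ on $\cI$.
\end{IEEEproof}

If the initial state is known, we take $x_*=x_i$ and $\Lambda=\Lambda_0$. If it is unknown, we take $\Lambda=(L+\ln2)/k_-$, which exceeds $\Lambda_0$ for small $\eps$, and apply $u=x_*$ on the \emph{erasing stage} $\Lambda_0<s<\Lambda$. The true initial state then changes the final state by at most $e^{-k_-\Lambda}=\eps/2$. In both situations the error is at most $\eps/2+O(\eps/L)$.

With the two-valued solution, and with $x_*\in\{0,1\}$ when the initial state is unknown, we obtain an $\eps$-accurate protocol with at most $n+2$ pulses. This completes the proof of part 1) of Theorem~\ref{thm:pulses}. It remains to evaluate the cost.

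{\bf Case A.} Use the flat solution. If the initial state is unknown, let $x_*$ minimize $W$. Uniformly in $k$,
\[
x_k(s)=p+o(1)+O\bigl(e^{-k_-(\Lambda_0-s)}\bigr)\quad\text{on }[0,\Lambda_0],\qquad x_k(s)=x_*\quad\text{for }s>\Lambda_0 .
\]
Divide $[0,\Lambda]$ into cells of length at most $\eps/(8k_+)$. On each cell, replace $u$ by one SET pulse and one RESET pulse with the same integral. An integration by parts in \eqref{eq:state} shows that every $x_k(s)$ changes by at most $\eps/4$. The resulting schedule is thus $\eps$-accurate. By \eqref{eq:upperW}, with the amplitudes of Lemma~\ref{lem:reduce} it costs at most
\[
W(p)\sigma_0L+W(x_*)(\Lambda-\Lambda_0)+o(L).
\]

{\bf Case B.} Use the two-valued solution. If the initial state is unknown, let $x_*$ minimize $W$. Since $W$ is concave, we may take $x_*\in\{0,1\}$. The protocol has $(1+o(1))L/\gamma$ pulses, so \eqref{eq:average} applies. With the amplitudes of Lemma~\ref{lem:reduce}, the cost is at most
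\[
C_\lambda L+W(x_*)(\Lambda-\Lambda_0)+o(L).
\]

In both cases the upper bounds match \eqref{eq:known} and \eqref{eq:unknown}. This proves Theorem~\ref{thm:cost} and part 3) of Theorem~\ref{thm:pulses}.

\subsection{Shortest Programming Time}

Every protocol satisfies
\[
T\ge\int_0^\Lambda\bigl[uT_1+(1-u)T_0\bigr]\dd s,
\]
with equality when the fastest amplitudes are used without pauses. By \eqref{eq:state}, the integral equals $\int_0^\Lambda W_T(x)\,\dd s+O(1)$, where $W_T(x)=xT_1+(1-x)T_0$. The cost argument of Sec.~\ref{sec:lower}, applied to the affine function $W_T$, gives the lower bound in part 4) of Theorem~\ref{thm:pulses}. By \eqref{eq:average}, the two-valued schedule attains it, provided that any erasing is done with the faster polarity. This completes the proof of Theorem~\ref{thm:pulses}.

\section{Discussion}\label{sec:discussion}

The optimal protocol has at most two stages.
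\begin{enumerate}
\item If the initial state is unknown, the device is first held at the state where $W$ is smallest. For $\lambda=0$, one long pulse does this.
\item During the last $L/(k_-K)$ units of action, the state oscillates about the target. In Case A, the constructed schedule switches rapidly and has almost no ripple. In Case B, ripple lowers the cost, and the schedule is the chirp \eqref{eq:chirp}. Its pulses become shorter as programming proceeds.
\end{enumerate}
The amplitudes follow the laws of~\cite{source}, evaluated along the trajectory of the slowest device. For the VTEAM model with $\lambda=0$, the pulses are rectangular. Their height is the admissible voltage closest to $2v/(2-\alpha)$ if $\alpha<2$, and the admissible voltage of largest modulus if $\alpha\ge2$, where $v$ and $\alpha$ are the threshold and the exponent of that polarity.

The second stage cannot be shortened to leading order. By Lemmas~\ref{lem:gap} and~\ref{lem:square}(a), every accurate protocol keeps the local mean of the state at $p$ throughout this stage. So it is not possible to wait at low conductance and approach the target only at the end.

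\begin{Remark}
The weight $\lambda$ accounts for a limit on the programming time. Suppose that a protocol attains the cost in Theorem~\ref{thm:cost} with heat $Q$ and duration $T$. Then every $\eps$-accurate protocol of duration at most $T$ has worst-case heat at least $Q-o(L)$.
\end{Remark}

We now compare with the periodic train of~\cite{followup}, with optimized pulse heights and with the attractor placed at the target. In the narrow-pulse limit used there, the train corresponds to $u\equiv p$. Its worst error is $\max_{X_0}|x_i-p|\,e^{-k_-\Lambda}$, so it needs $\Lambda=L/k_-+O(1)$ and dissipates $(W(p)/k_-+o(1))L$. By Theorem~\ref{thm:cost}, the ratio of the minimum heat to this value tends to at most
\[
\frac1K\quad\text{(known initial state)},\qquad
\frac1K+\Bigl(1-\frac1K\Bigr)\frac{\min W}{W(p)}\quad\text{(unknown initial state)},
\]
with equality when $q_1\ge q_0$. From a known initial state, the asymptotic saving thus always exceeds $1-2/\pi\approx36\%$. Table~\ref{tab:1} gives examples for the conductance ratio used in~\cite{source}. Because $K$ diverges only logarithmically as $k_+/k_-\to1$, even a spread of $10\%$ leaves a substantial cost per digit.

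\begin{table}[t]
\centering
\caption{Asymptotic heat relative to the periodic train, and least number of pulses per decimal digit, for $q_0=q_1$, $p=1/2$ and $G_{max}/G_{min}=100$}
\label{tab:1}
\begin{tabular}{ccccc}
\toprule
$k_+/k_-$ & $K$ & Heat, known $x_i$ & Heat, unknown $x_i$ & Pulses per digit, $\ln10/\gamma$\\
\midrule
1.1 & 2.322 & 0.431 & 0.442 & 0.52\\
2 & 1.686 & 0.593 & 0.601 & 0.94\\
10 & 1.575 & 0.635 & 0.642 & 1.72\\
100 & 1.571 & 0.637 & 0.644 & 2.80\\
\bottomrule
\end{tabular}
\end{table}

These results have three limitations. They are leading-order statements, and we have not estimated how small $\eps$ must be for them to be numerically accurate. They assume that \eqref{eq:model} holds exactly, with known $r_0$ and $r_1$ and exact pulse timing. Finally, for $\lambda>0$ there are kinetics that fall under neither Case A nor Case B, and for these we have not determined the constant.

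\section{Conclusions}\label{sec:conclusions}

For first-order memristors with linear windows and a linear memductance, an unknown speed factor common to SET and RESET can be compensated without reading the device. The heat, the time and the number of pulses that this requires are each asymptotically proportional to the number of digits of accuracy, and we have determined all three constants. When $q_1\le q_0$, a single chirped train minimizes both the heat and the number of pulses to leading order. Natural next steps are to treat nonlinear windows, to find the sharp constant for the unequal activation energies considered in the Appendix, and to test short composite sequences on physical devices.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

Here the SET and RESET terms in \eqref{eq:model} carry separate factors $k_1$ and $k_0$. If the uncertainty comes from an unknown constant temperature and the rates obey Arrhenius laws, then $(k_1,k_0)=(k,k^\omega)$, where $\omega$ is the ratio of the activation energies. Such an uncertainty can still be cancelled. Independent uncertainties cannot.

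\begin{Proposition}
\begin{itemize}
\item[(a)] Let $(k_1,k_0)=(k,k^\omega)$, with $k\in\cI$ unknown and $\omega>0$ known. Then accuracy $\eps$ can be reached from all initial states with heat and time $O(L)$.
\item[(b)] Let $k_1$ and $k_0$ range independently over $\cI$. Let $x_i\ne p$ be known, and put $d=\min\{p,1-p,|p-x_i|\}$. Then every protocol has worst-case error at least
\[
\min\Bigl\{\frac d2,\ \frac{d^2}{22}\ln\frac{k_+}{k_-}\Bigr\}.
\]
\end{itemize}
\end{Proposition}

\begin{IEEEproof}
Put $U_1(s)=\int_0^su$, $U_0=s-U_1$ and $S=k_1U_1+k_0U_0$. The final state is
\begin{equation}
X=\int_0^\Lambda k_1e^{-S}\,\dd U_1+x_ie^{-S(\Lambda)} .\label{eq:X}
\end{equation}

(a) Choose $c>0$ such that $\int_0^\infty e^{-t-ct^\omega}\dd t=p$. Define $u:(0,\infty)\to[0,1]$ by the relation $U_0=c\,U_1^\omega$. The substitution $t=kU_1$ shows that the integral in \eqref{eq:X}, taken over $(0,\infty)$, equals $p$ for every $k$. Hence
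\[
|X-p|\le e^{-S(\Lambda)}\le e^{-\min\{k_-,k_-^\omega\}\Lambda},
\]
which is at most $\eps/2$ for some $\Lambda=O(L)$. Sufficiently fine pulse-width modulation, as in Sec.~\ref{sec:upper}, approximates $U_1$ uniformly and so changes $X$ by less than $\eps/2$ for all $k\in\cI$. With fixed amplitudes, the heat and the time are $O(\Lambda)$.

(b) Suppose that the worst-case error $\eps$ is at most $d/2$. Set $k_1=k_-e^\theta$ and $k_0=k_+e^{-\theta}$, for $0\le\theta\le\ln(k_+/k_-)$. Differentiating the state equation in $\theta$ gives
\[
\frac{\dd X}{\dd\theta}=\int_0^\Lambda\bigl[k_1u(1-x)+k_0(1-u)x\bigr]e^{-S}\dd s
\ge\int_0^{S(\Lambda)}\min\{x,1-x\}\,e^{-S}\,\dd S .
\]
We have $|\dd x/\dd S|\le1$, and $X$ is at distance at least $d/2$ from each of $0$, $1$ and $x_i$. Therefore $S(\Lambda)\ge d/2$ and $\min\{x,1-x\}\ge d/2-S$. Since $d\le1/2$, it follows that
\[
\frac{\dd X}{\dd\theta}\ge e^{-1/4}\,\frac{d^2}8\ge\frac{d^2}{11}.
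\]
Integrating over $\theta$ gives $2\eps\ge(d^2/11)\ln(k_+/k_-)$.
\end{IEEEproof}

\end{document}
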